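# Stochastic Complexities of Reduced Rank Regression and Deep Linear Networks with Arbitrary Inputs

Claude

*Autonomous unpublished manuscript*

**Mathematical Symbols**

- $M,N$ : input and output dimensions
- $H_0=M,H_1,\dots,H_L=N$ : widths of the layers
- $w=(A_1,\dots,A_L)$ : parameter, with prior density $\psi(w)$
- $C$, $r$ : true matrix and its rank
- $X$ : Gram matrix of the inputs; $S=I+X$
- $F_n$ : stochastic complexity of $n$ samples
- $\|\cdot\|$, $\|\cdot\|_{\rm op}$ : Frobenius norm and operator norm
- $\nu,\mu$ : partitions, with conjugates $\nu',\mu'$

**Abstract**

The formula of Aoyagi and Watanabe for the stochastic complexity of reduced rank regression, and its extensions to deep linear networks, require the information in all input directions to grow at the same rate. This excludes trends, unit roots and ill-conditioned designs. We give a closed formula in terms of the Gram matrix of the inputs, for every depth, all widths and every true rank. Its error is at most a constant plus the ordinary least squares chi-square statistic, uniformly in the sample size and the data. The only condition on the inputs is a logarithmic excitation condition, which is void for the zero target and sharp up to a constant in general. The usual $\log\log n$ term turns out to be a special value of a Weyl-type product in the logarithms of eigenvalues. As consequences, we determine the learning coefficient and its order for cointegrated time series and for hierarchical shrinkage priors.

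**Key words and phrases.** Stochastic complexity, reduced rank regression, deep linear networks, non-regular learning machines, cointegration, shrinkage priors, Young tableaux.

## 1 Introduction

In a regular linear regression, the inputs affect the stochastic complexity essentially through the determinant of their Gram matrix. A layered machine weighs the eigenvalues unequally. For example, let $y=BAx+\text{noise}$ with $2\times2$ matrices $A,B$, and let the true product be zero. For independent, identically distributed inputs the stochastic complexity is $\frac32\log n+O(1)$. We shall see that if $I+\sum_i x_ix_i^T$ has eigenvalues $\tau_1\ge\tau_2$, it is
$$\log\tau_1+\tfrac12\log\tau_2-\log\bigl(1+\log(\tau_1/\tau_2)\bigr)+O_p(1).$$
The trend $x_i=(1,i)^T$ thus gives $\frac72\log n-\log\log n$. The last term has no counterpart in the identically distributed case.

Watanabe (2001) showed that the average stochastic complexity of an analytic model has the form $\lambda\log n-(m-1)\log\log n+O(1)$. Aoyagi & Watanabe (2005) determined $\lambda$ and $m$ for reduced rank regression, and Aoyagi (2024) did so for linear networks of any depth. Lehalleur & Rimányi (2024) identified $2\lambda$ with the codimension of the set of true parameters. Treisman (2026) computed the local values for two layers. Tian (2026) studied Gaussian products with zero target, described $\lambda$ and $m$ by a filling rule, and found the leading constant in the complex case and in part of the real case.

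All these results have one large parameter. The input covariance is a fixed positive definite matrix, and it is discarded at the price of constants depending on its condition number. That step fails for cointegrated time series, a principal application of reduced rank regression (Johansen (1995), Geweke (1996)). For regular models with such inputs, the log-determinant penalty is classical (Phillips & Ploberger (1996)).

In this paper we find the corresponding penalty for non-regular linear machines. The Main Theorem in Section 4 is an inequality for individual data sets, with constants independent of the inputs. It contains the values of Aoyagi & Watanabe (2005) and Aoyagi (2024) as the case of comparable eigenvalues. Since the underlying estimate is uniform, it can also be averaged over hyperparameters. This gives $\lambda$ and $m$ under gamma-type shrinkage priors, which the formulas for smooth priors do not cover.

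Our method follows the dyadic sizes of the singular values through the layers. Yang & Belfiore (2007) conditioned on one factor at a time in this way to find power exponents for complex Gaussian products. Here each step must be estimated within constant factors. The form of the estimate is suggested by the count of subgroups of abelian $p$-groups (Macdonald (1995), Chapter II), which also underlies the study of $p$-adic matrix products by Van Peski (2021). At a single scale we meet the integer program of Lehalleur & Rimányi, which we solve by Tian's filling rule. The new points are the uniform estimate and the count of minimizers across different scales by Young tableaux.

## 2 Bayesian learning models

Let $L\ge2$ and $w=(A_1,\dots,A_L)$, where $A_l$ is a real $H_l\times H_{l-1}$ matrix, $H_0=M$ and $H_L=N$. The learning machine is
$$p(y|x,w)=(2\pi)^{-N/2}\exp\bigl(-\tfrac12\|y-A_L\cdots A_1x\|^2\bigr).$$
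Reduced rank regression is the case $L=2$, where we write $H=H_1$ and $w=(A,B)$. Fix a true matrix $C$ of rank $r\le\min_lH_l$, and put $\Delta=\Delta(w)=A_L\cdots A_1-C$.

Except in Theorem 2, the prior satisfies the following condition.

**(P)** For every $k$, the function $(1+\|w\|)^k\psi(w)$ is bounded. Moreover, $\psi$ is bounded away from zero near some $w_0$ with $\Delta(w_0)=0$ whose factors all have rank $r$.

Gaussian priors satisfy (P), as do continuous compactly supported priors that are positive at such a $w_0$. Some restriction on $w_0$ is needed, since the local learning coefficient varies over the true parameters (Treisman (2026)).

For data $(x_i,y_i)_{i\le n}$, the stochastic complexity is
$$F_n=-\log\int\prod_{i=1}^n\frac{p(y_i|x_i,w)}{p(y_i|x_i,w_0)}\,\psi(w)\,dw .$$
Put $\varepsilon_i=y_i-Cx_i$ and
$$X=\sum_ix_ix_i^T,\qquad S=I+X,\qquad \xi=\Bigl(\sum_i\varepsilon_ix_i^T\Bigr)(X^+)^{1/2},$$
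where $X^+$ is the pseudo-inverse. If the $\varepsilon_i$ are independent standard normal vectors, independent of the inputs, then given the inputs $\|\xi\|^2$ is chi-square with $N\operatorname{rank}X\le NM$ degrees of freedom. Define
$$Z(X)=\int\exp\bigl(-\|\Delta X^{1/2}\|^2\bigr)\psi(w)\,dw .$$

We write $f\lesssim g$ if $f\le Kg$ for a constant $K$ depending only on the widths, $C$ and the prior. We write $f\asymp g$ if also $g\lesssim f$. Determinants of empty matrices and volumes of zero-dimensional spaces equal $1$.

The next two lemmas hold for any prior distribution.

**Lemma 1** *For all data,*
$$-\log Z(X/4)-\|\xi\|^2\le F_n\le-\log Z(X)+\tfrac12\|\xi\|^2 .$$

*Proof.* With $Y=\Delta X^{1/2}$, the log likelihood ratio equals $-\frac12\|Y\|^2+\operatorname{tr}(Y\xi^T)$. This lies between $-\|Y\|^2-\frac12\|\xi\|^2$ and $-\frac14\|Y\|^2+\|\xi\|^2$. Q.E.D.

By *independent sampling* we mean that the $x_i$ are independent and identically distributed with finite positive definite second moment matrix $\Sigma$, and that the noise is as above.

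**Lemma 2** *Suppose $Z(tI)\asymp t^{-\lambda}(\log t)^{m-1}$ for large $t$. Under independent sampling,*
$$E[F_n]=\lambda\log n-(m-1)\log\log n+O(1).\tag{1}$$

*Proof.* Jensen's inequality for the probability density proportional to $\exp(-\frac n2\|\Delta\Sigma^{1/2}\|^2)\psi$ gives $E[F_n]\le-\log Z(n\Sigma/2)$. This is the upper bound.

Chebyshev's inequality for truncated inputs gives $\delta>0$ such that $X\succeq\delta nI$ with probability $1-O(1/n)$. Since $Z$ is decreasing and at most $1$, Lemma 1 gives $E[F_n]\ge-(1-O(1/n))\log Z(\delta nI/4)-NM$. Q.E.D.

## 3 Singular values and partitions

For a partition $\nu=(\nu_1\ge\nu_2\ge\cdots)$, padded with zeros, put $\nu'_u=\#\{j:\nu_j\ge u\}$ for $u\ge1$. We write $\mu\subset\nu$ if $\mu_j\le\nu_j$ for all $j$. A semistandard tableau has weakly increasing rows and strictly increasing columns.

**Theorem 1 (Weyl's dimension formula; see Macdonald (1995), Chapter I)** *Let $\omega$ have at most $p$ parts. The number of semistandard tableaux of shape $\omega$ on $p$ ordered letters is*
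$$\prod_{1\le i<j\le p}\frac{\omega_i-\omega_j+j-i}{j-i}.$$

The *type* of a matrix $Y$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ is the partition
$$\operatorname{tp}(Y)_j=\lceil\log_2\max(1,\sigma_j)\rceil .$$
If $\|G\|_{\rm op}\le1$, then $\operatorname{tp}(GY)\subset\operatorname{tp}(Y)$. For $\mu\subset\nu$ with at most $d$ parts, put
$$\chi_d(\nu,\mu)=\sum_{u\ge1}(\nu'_u-\mu'_u)(d-\mu'_u).$$

**Lemma 3** *Let $G$ be uniform on the $d\times k$ matrices with $\|G\|_{\rm op}\le1$, and let $Y$ have $k$ rows. Let $\nu$ have at most $k$ parts, and let $\mu\subset\nu$ have at most $d$ parts.*

*(a) If $\operatorname{tp}(Y)=\nu$, then $\Pr\{\operatorname{tp}(GY)=\mu\}\lesssim2^{-\chi_d(\nu,\mu)}$.*

*(b) For each $b\ge0$ there are $b',c>0$, depending only on $b,d,k$, such that $|\operatorname{tp}(Y)-\nu|_\infty\le b$ implies*
$$\Pr\{|\operatorname{tp}(GY)-\mu|_\infty\le b'\}\ge c\,2^{-\chi_d(\nu,\mu)}.$$

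*Proof.* The law of $G$ is orthogonally invariant on both sides, so we may take $Y=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. Put $t_j=2^{\nu_j}$, $s_i=2^{\mu_i}$, $T=\operatorname{diag}(t_1,\dots,t_k)$ and $D=\operatorname{diag}(s_1,\dots,s_d)$.

(a) Let $\mathcal U=\{U\in O(d):\|D^{-1}UD\|_{\rm op}\le2\}$. If $W$ is skew-symmetric and $|W_{ij}|\le\epsilon s_i/s_j$ for $i>j$, then all entries of $D^{-1}WD$ have modulus at most $\epsilon$. So $\exp W\in\mathcal U$ for a small $\epsilon=\epsilon(d)$. Since $\exp$ is a diffeomorphism near $0$,
$$\operatorname{Haar}(\mathcal U)\gtrsim\prod_{i>j}s_i/s_j=2^{-\sum_u\mu'_u(d-\mu'_u)}.$$

If $\operatorname{tp}(GY)=\mu$, the singular value decomposition gives $U_0\in O(d)$ with $\|D^{-1}U_0GY\|_{\rm op}\le1$. Then $\|D^{-1}UGY\|_{\rm op}\le2$ for all $U\in\mathcal UU_0$. Fubini's theorem and left invariance give
$$\operatorname{Haar}(\mathcal U)\Pr\{\operatorname{tp}(GY)=\mu\}\le\Pr\{\|D^{-1}GY\|_{\rm op}\le2\}.$$
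The last event forces $|G_{ij}|\le4\min(1,s_i/t_j)$ for all $i,j$. Its probability is therefore
$$\lesssim\prod_{i,j}\min(1,s_i/t_j)=2^{-\sum_u\nu'_u(d-\mu'_u)}.$$
Dividing proves (a).

(b) The matrix $\operatorname{diag}(\max(1,\sigma_j))$ differs from $Y$ by at most $1$ in operator norm, and its diagonal entries are within a factor $2^{b+1}$ of the $t_j$. So the types of $GY$ and $GT$ differ by a bounded amount, and we may take $Y=T$.

Put $h=\min(d,k)$. Consider $G=\mathsf L\mathsf R$, where $\mathsf L$ is $d\times h$ lower trapezoidal with unit diagonal, $\mathsf R$ is $h\times k$ upper trapezoidal, and
$$|\mathsf L_{ij}|\le1,\quad |\mathsf R_{ji}|\le\epsilon\min(1,s_j/t_i)\quad(i>j),\qquad \frac{\epsilon s_j}{2t_j}\le\mathsf R_{jj}\le\frac{\epsilon s_j}{t_j}.$$
For a small $\epsilon=\epsilon(d,k)$ we have $\|G\|_{\rm op}\le1$.

We can write $GT=\mathsf L\operatorname{diag}(s_1,\dots,s_h)\tilde{\mathsf R}$, where $\tilde{\mathsf R}$ is upper trapezoidal, has entries of modulus at most $\epsilon$, and has diagonal entries at least $\epsilon/2$. The $h$ singular values of $\mathsf L$ and of $\tilde{\mathsf R}$ are all $\asymp1$. Hence $\sigma_j(GT)\asymp s_j$ for $j\le h$, and $\operatorname{tp}(GT)$ is within a bounded distance of $\mu$.

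By Gaussian elimination, $(\mathsf L,\mathsf R)\mapsto G$ is injective with Jacobian $\prod_j\mathsf R_{jj}^{\,d-j}$. So these matrices $G$ have volume
$$\asymp\prod_{j\le h}\Bigl[(s_j/t_j)^{d-j}\prod_{i=j}^k\min(1,s_j/t_i)\Bigr].$$
The contribution of the level $u$ to $-\log_2$ of this product is
$$\sum_{j=\mu'_u+1}^{\min(\nu'_u,d)}\bigl[(d-j)+(\nu'_u-j+1)\bigr].$$
The summand equals $(d-j+1)(\nu'_u-j+1)-(d-j)(\nu'_u-j)$, so the sum is $(d-\mu'_u)(\nu'_u-\mu'_u)$. Q.E.D.

## 4 Learning curves of linear networks with arbitrary inputs

Put $h_l=H_l-r$. Merge the $L$ sequences
$$h_l,\ h_l+1,\ h_l+2,\ \dots\qquad(l=1,\dots,L)$$
into one sequence $e_1\le e_2\le\cdots$, keeping repetitions. The input width $h_0$ is not used here. The integers $e_j-j+1$ start at $\min_{l\ge1}h_l$, decrease in steps of $0$ or $1$, and tend to $-\infty$. Let $J$ be the first index with $e_J=J-1$, and define
$$c_j=\max(0,\,e_j-j+1),\qquad\mathcal P=\{(i,j):\ i<j,\ i<J,\ e_i=e_j\}.$$

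Take an orthonormal basis of $\mathbf R^M$ whose first $r$ vectors span the row space of $C$. Split $S$ into blocks accordingly, with $S_{11}$ of size $r\times r$. Let
$$\tau_1\ge\dots\ge\tau_{M-r}\ge1$$
be the eigenvalues of $S_{22}-S_{21}S_{11}^{-1}S_{12}$. Put $\tau_j^*=\tau_j$ for $j\le\min(J,M-r)$, and $\tau_j^*=1$ otherwise. Define
$$\Phi(S)=\frac N2\log\det S_{11}+\frac12\sum_{j=1}^{M-r}(r+c_j)\log\tau_j-\sum_{(i,j)\in\mathcal P}\log\Bigl(1+\log\frac{\tau_i^*}{\tau_j^*}\Bigr).$$

**Main Theorem**

*Assume (P). There are constants $\kappa,K>0$, depending only on the widths, $C$ and $\psi$, with the following property. For every $n$ and every data set satisfying*
$$X\succeq\kappa\,(\log\det S)\,C^TC,\tag{2}$$
*we have*
$$|F_n-\Phi(S)|\le K+\|\xi\|^2 .$$
*The inequality $F_n\le\Phi(S)+K+\|\xi\|^2$ holds without (2).*

No distribution is assumed for the inputs. They may depend on earlier outputs, and $X$ may be singular. Condition (2) is void when $C=0$. For any $C$, it holds eventually if the least eigenvalue of $X$ tends to infinity faster than the logarithm of the largest. This is the condition of Lai & Wei (1982) for consistency of least squares.

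For reduced rank regression the definitions become
$$c_j=\max\Bigl\{0,\ \min\Bigl(H-r,\ N-r,\ \Bigl\lceil\frac{H+N-2r-j}2\Bigr\rceil\Bigr)\Bigr\},$$
$$\mathcal P=\{(j,j+1):\ |H-N|<j<H+N-2r,\ \ H+N+j\text{ odd}\}.\tag{3}$$
Indeed, the first $|H-N|$ terms of $(e_j)$ occur once, and every later value occurs twice.

A positive random sequence has *exact order* $n^a$ if its ratio to $n^a$ and the inverse ratio are bounded in probability.

**Corollary 1** *Suppose that (2) holds with probability tending to one and that $\|\xi\|=O_p(1)$. Let $\det S_{11}$ and $\tau_j$ have exact orders $n^b$ and $n^{a_j}$. Put $a_j^*=a_j$ for $j\le\min(J,M-r)$, and $a_j^*=0$ otherwise. Then $F_n=\lambda\log n-(m-1)\log\log n+O_p(1)$, where*
$$\lambda=\frac{Nb}2+\frac12\sum_{j=1}^{M-r}(r+c_j)a_j,\qquad m=1+\#\{(i,j)\in\mathcal P:a_i^*>a_j^*\}.$$
*Under independent sampling, (1) holds with $b=r$ and all $a_j=1$.*

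The last sentence gives the known values of Aoyagi & Watanabe (2005) and Aoyagi (2024). The next corollary involves three rates at once.

**Corollary 2** *Let $z_0=0$ and $z_t-z_{t-1}=\Pi_1\Pi_2^Tz_{t-1}+\varepsilon_t$ in $\mathbf R^N$, with independent standard normal $\varepsilon_t$. Assume that $\Pi_1,\Pi_2$ are $N\times r$ and that $I+\Pi_2^T\Pi_1$ has all its eigenvalues in the open unit disc. Fit a reduced rank regression of width $H$, with $r<H\le N$ and a prior satisfying (P), to $y_t=z_t-z_{t-1}$ and $x_t=(z_{t-1}^T,1,t)^T$. Then $F_n=\lambda\log n-(m-1)\log\log n+O_p(1)$, where*
$$\lambda=\frac{r(3N-2r+4)}2+\frac32c_1+\sum_{j=2}^{N-r+1}c_j+\frac12c_{N-r+2},\qquad m=1+\mathbf 1_{H=N}+\mathbf 1_{H\ge r+2}.$$

For two independent random walks and $H=2$, this gives $(\lambda,m)=(5,3)$. Independent sampling in the same dimensions gives $(2,1)$, and under (P) it never gives $m>2$ for two layers.

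Our other application concerns priors that attach a random variance to each hidden unit, as is common in low rank estimation (see Alquier (2013)).

**Theorem 2** *Let $L=2$. Let $\gamma_1,\dots,\gamma_H>0$ be independent and identically distributed, with all moments finite and with density $\asymp\gamma^{\alpha-1}$ on $(0,1]$, where $\alpha>0$. Given these variables, let all entries of $A$ and $B$ be independent, those in the $k$-th row of $A$ and the $k$-th column of $B$ being $N(0,\gamma_k)$. Let $(\lambda_k,m_k)$ be the values in Corollary 1 for independent sampling and hidden width $k$. Then, under independent sampling, (1) holds with*
$$\lambda=\min_{r\le k\le H}\Bigl\{\lambda_k+\frac{\alpha(H-k)}2\Bigr\},\qquad m=\sum_{k\text{ attaining the minimum}}m_k .$$

A gamma distribution of shape $\alpha$ satisfies these assumptions.

The proofs use three more lemmas. Let $V_l$ be $h_l\times h_{l-1}$ matrices, with $d_*$ entries in total. For a matrix-valued function $f$ that is linear in each $V_l$, put
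$$v_f(a,b)=\operatorname{vol}\{\|V_l\|_{\rm op}\le a\ (1\le l\le L),\ \|f\|_{\rm op}\le b\},\qquad v_f=v_f(1,1).$$

**Lemma 4** *For $0<\delta\le1\le\varrho$,*
$$v_f(1,\varrho)\le\varrho^{d_*}v_f,\qquad v_f(\varrho,\varrho)\le\varrho^{d_*}v_f,\qquad v_f(\delta,\delta)\ge\delta^{d_*}v_f .$$
*For standard Gaussian $V_l$ we have $E\exp(-\|f\|^2)\asymp v_f$, with constants depending only on the matrix sizes.*

*Proof.* Divide $V_1$ by $\varrho$ for the first inequality. The next two follow from $v_f(a,b)=a^{d_*}v_f(1,b/a^L)$. The Gaussian expectation is $\gtrsim v_f$ by restriction to the set defining $v_f$. It is $\lesssim\sum_{\varrho=1}^\infty e^{-(\varrho-1)^2/2}v_f(\varrho,\varrho)\lesssim v_f$. Q.E.D.

For an $h_0\times h_0$ matrix $T$, write $v(T)=v_f$ with $f=V_L\cdots V_1T$. For a partition $\nu$, let $\nu^*$ consist of its first $J$ parts, and put
$$\Theta(\nu)=\prod_{(i,j)\in\mathcal P}(1+\nu_i^*-\nu_j^*).$$

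**Lemma 5** *If $\operatorname{tp}(T)=\nu$, then $v(T)\asymp2^{-\sum_jc_j\nu_j}\,\Theta(\nu)$.*

*Proof.* If some $h_l$ is zero, both sides are constants. So let all $h_l\ge1$. Then $J\ge2$ and $e_{J-1}=e_J$.

*(Step 1: a sum over chains.)* Let the $V_l$ be independent and uniform on their unit balls, and put $Y_l=V_l\cdots V_1T$. Consider chains $\nu=\nu^0\supset\nu^1\supset\dots\supset\nu^L=\emptyset$ in which $\nu^l$ has at most $h_l$ parts. Give such a chain the weight $2^{-\sum_l\chi_{h_l}(\nu^{l-1},\nu^l)}$, and let $\mathcal S(\nu)$ be the sum of the weights.

The condition $\|Y_L\|_{\rm op}\le1$ means $\operatorname{tp}(Y_L)=\emptyset$. Applying Lemma 3(a) to each layer in turn gives $v(T)\lesssim\mathcal S(\nu)$.

Applying Lemma 3(b) in turn gives a constant $b$ such that, for every chain, the event $\{|\operatorname{tp}(Y_l)-\nu^l|_\infty\le b\text{ for all }l\}$ has probability $\gtrsim$ the weight of the chain. Each outcome lies in a bounded number of these events, and each event implies $\|Y_L\|_{\rm op}\le2^b$. By Lemma 4, $\mathcal S(\nu)\lesssim v(T)$. Thus $v(T)\asymp\mathcal S(\nu)$.

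We now read chains by columns. A *state of height $k$* is an integer vector
$$\rho=(k=\rho_0\ge\rho_1\ge\dots\ge\rho_L=0),\qquad\rho_l\le h_l\quad(l\ge1).$$
Its *cost* is $q(\rho)=\sum_{l=1}^L(\rho_{l-1}-\rho_l)(h_l-\rho_l)$. Setting $\rho_l(u)=(\nu^l)'_u$ identifies chains with coordinatewise non-increasing sequences of states $\rho(1)\ge\dots\ge\rho(\nu_1)$ of heights $\nu'_u$. The weight is $2^{-\sum_uq(\rho(u))}$.

*(Step 2: states of least cost.)* Let $1\le k\le J$ and $k_l=\rho_{l-1}-\rho_l$. Since $\sum_lk_l\rho_l=\binom k2-\sum_l\binom{k_l}2$,
$$q(\rho)=\sum_l\sum_{i=0}^{k_l-1}(h_l+i)-\binom k2\ \ge\ \sum_{j\le k}e_j-\binom k2=\sum_{j\le k}c_j .$$
Put $\Lambda_e=\{l\ge1:h_l\le e\}$. Equality holds exactly when
$$k_l=\max(0,e_k-h_l)+\mathbf 1_{l\in\mathcal I},\qquad\mathcal I\subset\Lambda_{e_k},\quad|\mathcal I|=k-\#\{j:e_j<e_k\}.\tag{4}$$
We must determine which of these vectors satisfy $\rho_l\le h_l$. Note that (4) implies $h_l+k_l\ge e_k$ for every $l$.

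If $k<J$, then $e_k\ge k$, so $\rho_l\le k-k_l\le h_l$. Every $\mathcal I$ is allowed.

If $k=J$, then $e_k=J-1$. Let $l_0=\min\Lambda_{e_J}$. For $l<l_0$ we have $k_l=0$ and $\rho_l=J\le h_l$. The condition at $l_0$ holds exactly when $l_0\in\mathcal I$, and then $\rho_{l_0}=h_{l_0}$. In that case $k_{l_0}\ge1$, so $\rho_l\le J-1-k_l\le h_l$ for $l>l_0$. Thus the allowed sets are those containing $l_0$.

Call these states *optimal*. Any other state of the same height costs at least $1$ more.

*(Step 3: counting optimal sequences.)* Suppose $\nu$ has at most $J$ parts. Let $\mathcal N(\nu)$ count the non-increasing sequences of optimal states of heights $\nu'_u$. We claim that $\mathcal N(\nu)\asymp\Theta(\nu)$.

Divide the indices $j$ into blocks on which $e_j$ is constant. By (4), an optimal state whose height lies in a later block dominates every optimal state whose height lies in an earlier one. So $\mathcal N(\nu)$ is a product over blocks.

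Consider a block $\{a+1,\dots,a+p\}$ with value $e$, so that $p=|\Lambda_e|$. For two states with heights in this block and sets $\mathcal I,\mathcal I'$, the first dominates the second exactly when
$$\#\{l'\in\mathcal I:l'>l\}\ge\#\{l'\in\mathcal I':l'>l\}\quad\text{for all }l\ge0 .$$
Write each set as a column, in decreasing order. The condition says that successive columns form a semistandard tableau on $\Lambda_e$ with its order reversed. The shape is $\omega_i=\nu_{a+i}-\nu_{a+p+1}$. For a block preceding that of $J$, Theorem 1 gives a count
$$\asymp\prod_{i<j\le p}(1+\nu_{a+i}-\nu_{a+j}),$$
which is the factor of this block in $\Theta(\nu)$.

Now let the block contain $J=a+s+1$, where $1\le s\le p-1$. Then $\omega_i=\nu_{a+i}$, and $\omega$ has at most $s+1$ parts. By Step 2, row $s+1$ must consist of the last letter $l_0$. Deleting this letter everywhere leaves an arbitrary semistandard tableau on $p-1$ letters, whose shape $\eta$ has at most $s$ parts and satisfies $\omega_{i+1}\le\eta_i\le\omega_i$ for $i\le s$. By Theorem 1 the count is
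$$\asymp\sum_\eta\ \prod_{i<j\le s}(1+\eta_i-\eta_j)\prod_{i\le s}(1+\eta_i)^{p-1-s}.$$

Put $g_i=\omega_i-\omega_{i+1}$. There are $\prod_{i\le s}(1+g_i)$ shapes $\eta$, and each satisfies
$$1+\eta_i-\eta_j\le1+\omega_i-\omega_{j+1},\qquad1+\eta_i\le1+\omega_i .$$
At least a fraction $3^{-s}$ of them satisfy $\omega_{i+1}+\lfloor g_i/3\rfloor\le\eta_i\le\omega_i-\lfloor g_i/3\rfloor$ for all $i\le s$. For these, both displayed inequalities can be reversed up to constants. So the count is
$$\asymp\prod_{i<j\le s+1}(1+\omega_i-\omega_j)\prod_{i\le s}(1+\omega_i)^{p-1-s}.$$
This is again the factor of the block in $\Theta(\nu)$. Later blocks contribute $1$ to both sides, and the claim follows.

*(Step 4: the other sequences.)* Let $\nu$ still have at most $J$ parts. Optimal sequences have weight $2^{-\sum c_j\nu_j}$, so Step 3 gives the lower bound.

A sequence with exactly $i$ non-optimal terms has weight at most $2^{-i}2^{-\sum c_j\nu_j}$. Being monotone, it is determined by the multiset of those terms together with the subsequence of its optimal terms. There are at most $(i+1)^{K_0}$ such multisets, where $K_0$ is the number of states of height at most $J$.

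Given the multiset, the optimal subsequence belongs to a fixed partition $\nu^-$, obtained by deleting $i$ columns of $\nu$. Deleting columns increases no difference of parts. Hence $\mathcal N(\nu^-)\lesssim\Theta(\nu^-)\le\Theta(\nu)$. Since $\sum_i(i+1)^{K_0}2^{-i}<\infty$, the upper bound follows.

*(Step 5: more than $J$ parts.)* The asserted estimate is the same for $\nu$ and $\nu^*$. Replacing the singular values of $T$ after the $J$-th by zero cannot decrease $v(T)$. This gives the upper bound.

For the lower bound, take an optimal sequence for $\nu^*$. In each column with $k=\nu'_u>J$, replace $\rho_l=J$ by $\min(k,h_1,\dots,h_l)$ for $0\le l<l_0$. These numbers are at least $J$ and are monotone in $k$, so we obtain a non-increasing sequence of states for $\nu$. In each altered column, the terms $l\le l_0$ of the cost vanish both before and after the change, and the other terms are unchanged. The map is injective, so $\mathcal S(\nu)\ge2^{-\sum c_j\nu_j}\mathcal N(\nu^*)$. Q.E.D.

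The next lemma separates the true rank from the redundant part. Its block elimination is of the kind used by Aoyagi & Watanabe (2005) and Aoyagi (2024). We apply only row operations to $\Delta$, because column operations would distort the norm defined by $S$.

**Lemma 6** *There are a set $\Omega$ of parameters and constants $\delta_0,K_1>0$ such that $\|\Delta C^T\|^2\ge\delta_0$ outside $\Omega$, and the following hold for all $S\succeq I$.*

*(a) For $\varrho\ge1$, $\ \operatorname{vol}\{w\in\Omega:\|w\|\le\varrho,\ \|\Delta S^{1/2}\|\le\varrho\}\lesssim\varrho^{K_1}e^{-\Phi(S)}$.*

*(b) For a fixed neighborhood $\mathcal W$ of $w_0$, $\ \operatorname{vol}\{w\in\mathcal W:\|\Delta S^{1/2}\|\le1\}\gtrsim e^{-\Phi(S)}$, with a constant depending also on $\mathcal W$.*

*Proof.* At $w_0$ we have $\ker A_1=\ker C$, and the $l$-th hidden space is $\operatorname{im}A_l\oplus\ker A_{l+1}$. Keeping the input basis, we can therefore choose hidden and output bases in which $C$ and all factors of $w_0$ have the form $\begin{pmatrix}I_r&0\\0&0\end{pmatrix}$. This changes norms and volumes by bounded factors.

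Let $\Omega$ be the set where the first $r$ columns of $\Delta$ form a matrix of operator norm at most $1/2$. The assertion about $\delta_0$ follows. For $r=0$, $\Omega$ is the whole space.

Put $\mathsf E(Q)=\begin{pmatrix}I_r&0\\Q&I\end{pmatrix}$ and $Q_0=0$. Where the leading $r\times r$ blocks of all products $A_l\cdots A_1$ are invertible, we can write uniquely
$$A_l=\mathsf E(Q_l)\begin{pmatrix}\mathsf a_l&\mathsf b_l\\0&V_l\end{pmatrix}\mathsf E(-Q_{l-1})$$
with $\mathsf a_l$ invertible. Taking the layers in order shows that the Jacobian is $\prod_l|\det\mathsf a_l|^{h_l}$. With $V=V_L\cdots V_1$,
$$A_L\cdots A_1=\mathsf E(Q_L)\begin{pmatrix}R_1&R_2\\0&V\end{pmatrix}.$$
Here $(R_1,R_2)$ is $\mathsf a_L\cdots\mathsf a_2(\mathsf a_1,\mathsf b_1)$ plus terms free of $\mathsf a_1,\mathsf b_1$, and $R_1=\mathsf a_L\cdots\mathsf a_1$. Use $(R_1,R_2)$ as coordinates in place of $(\mathsf a_1,\mathsf b_1)$. The total Jacobian becomes
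$$|\det\mathsf a_1/\det R_1|^M\prod_l|\det\mathsf a_l|^{h_l}.\tag{5}$$
We have
$$\mathsf E(-Q_L)\Delta=\begin{pmatrix}R_1-I&R_2\\Q_L&V\end{pmatrix}.$$
Put $T=(S_{22}-S_{21}S_{11}^{-1}S_{12})^{1/2}$. Completing the square gives
$$\|\mathsf E(-Q_L)\Delta S^{1/2}\|^2=\|(R_1-I,R_2)S^{1/2}\|^2+\|(Q_L+VS_{21}S_{11}^{-1})S_{11}^{1/2}\|^2+\|VT\|^2.\tag{6}$$
Also, by Lemma 5 and $\det S=\det S_{11}\prod_j\tau_j$,
$$(\det S)^{-r/2}(\det S_{11})^{-(N-r)/2}\,v(T)\asymp e^{-\Phi(S)}.\tag{7}$$

(a) On $\Omega$, the first $r$ columns of each $A_l\cdots A_1$ have rank $r$. Permutations of hidden units preserve $\Delta$, norms and volume. So, at the price of a constant factor, we may assume for each $l<L$ that the leading minor of these columns has the largest modulus. By Cramer's rule, the entries of $Q_l$ then have modulus at most $1$. The definition of $\Omega$ gives $\|R_1^{-1}\|_{\rm op}\le2$ and $\|Q_L\|_{\rm op}\le1$.

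On the set in (a), all $\mathsf a_l,\mathsf b_l,V_l$ therefore have norm $\lesssim\varrho$. The Jacobian (5) is bounded by a constant times a fixed power of $\varrho$, and each term on the right of (6) is $\lesssim\varrho^2$. Integrate first over $(R_1,R_2)$, then over $Q_L$, then over the $V_l$ using Lemma 4. Up to powers of $\varrho$, these give the three factors on the left of (7). The remaining coordinates contribute another power of $\varrho$.

(b) Fix a small $\delta>0$. Require the first two terms on the right of (6) to be at most $\delta^2$, and require $\|VT\|_{\rm op}\le\delta$. Require also that all $V_l$, the matrices $\mathsf a_l-I$ and $\mathsf b_l$ for $l\ge2$, and the matrices $Q_l$ for $l<L$ have operator norm at most $\delta$.

Since $S\succeq I$, (6) shows that $R_1-I$, $R_2$ and $Q_L$ are $O(\delta)$ as well. For $\delta$ small, independently of $S$, we get $w\in\mathcal W$ and $\|\Delta S^{1/2}\|\le1$, and (5) is $\asymp1$. The same order of integration, with Lemma 4 and (7), proves (b). Q.E.D.

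**Proof of Main Theorem**

Since $X\preceq S$, condition (P) and Lemma 6(b) give
$$Z(X)\gtrsim e^{-\Phi(S)}.\tag{8}$$

We next bound $Z(X/4)$ from above. Put $\varrho(w)=\max(\|w\|,\|\Delta S^{1/2}\|)$. We have
$$\|\Delta S^{1/2}\|^2=\|\Delta X^{1/2}\|^2+\|\Delta\|^2,\qquad\|\Delta\|\lesssim(1+\|w\|)^L .$$
So (P) implies, uniformly in $X$,
$$\exp\bigl(-\tfrac14\|\Delta X^{1/2}\|^2\bigr)\psi(w)\lesssim(1+\varrho(w))^{-K_1-2}.$$
Sum over the sets $\{i-1\le\varrho(w)<i\}$ and use Lemma 6(a). The integral over $\Omega$ is then $\lesssim e^{-\Phi(S)}$.

Take $\kappa=2N/\delta_0$. Outside $\Omega$, (2) gives $\|\Delta X^{1/2}\|^2\ge2N\log\det S$, so this region contributes at most $(\det S)^{-N/2}$. Since $c_j\le N-r$, we have $\Phi(S)\le\frac N2\log\det S$. Therefore
$$Z(X/4)\lesssim e^{-\Phi(S)}.\tag{9}$$
Lemma 1, (8) and (9) prove the theorem. Q.E.D.

**Proof of Corollary 1**

The term of $\Phi$ indexed by $(i,j)\in\mathcal P$ is $-\log\log n+O_p(1)$ if $a_i^*>a_j^*$, and is $O_p(1)$ otherwise. This gives the first assertion. For large $t$, the matrix $X=tI$ satisfies (2). So (8) and (9) give $Z(tI)\asymp e^{-\Phi((1+t)I)}$, and Lemma 2 applies. Q.E.D.

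**Proof of Corollary 2**

Let the columns of $\Pi_\perp$ be a basis of $\ker\Pi_1^T$. The process $\Pi_2^Tz_t$ is a stable autoregression, and $\Pi_\perp^Tz_t$ is a random walk. The matrix $(\Pi_2,\Pi_\perp)$ is invertible because $\Pi_2^T\Pi_1$ is.

We use the following standard result (Sims, Stock & Watson (1990); see also Chan & Wei (1988)). Divide the regressors $\Pi_2^Tz_{t-1}$, $1$, $\Pi_\perp^Tz_{t-1}$, $t$ by $n^{1/2}$, $n^{1/2}$, $n$, $n^{3/2}$, respectively. Then their Gram matrix converges in law to an almost surely positive definite matrix, and the sums of their products with $\varepsilon_t$ are bounded in probability.

It follows that $\|\xi\|=O_p(1)$, that (2) holds with probability tending to one, and that $b=r$. Schur complements preserve the order $\preceq$, and they are unchanged when linear combinations of the first block of regressors are added to the second. Hence $(a_j)=(3,2,\dots,2,1)$, with $N-r$ twos. Corollary 1 now gives $\lambda$.

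The exponents drop after $j=1$, $j=N-r+1$ and $j=N-r+2$. By (3), the pair $(j,j+1)$ lies in $\mathcal P$ in these three cases exactly when, respectively, $H=N$; $H-r\ge2$ is even; and $H-r\ge3$ is odd. This gives $m$. Q.E.D.

**Proof of Theorem 2**

By Lemma 2 it suffices to estimate $Z(tI)$ for large $t$.

Put $\ell_k=\max(0,\lfloor-\log_2\gamma_k\rfloor)$ and $\Gamma=\operatorname{diag}(2^{-\ell_k})$. Then $\Pr\{\ell_k=i\}\asymp2^{-\alpha i}$. Given $(\ell_k)$, the product $BA$ has the law of $B'\Gamma A'$. Here $B'$ is standard Gaussian, and the rows of $A'$ are standard Gaussian rows multiplied by $2^{\ell_k}\gamma_k$.

These multipliers exceed $1/2$, have uniformly bounded conditional moments of each order, and lie in $(1/2,1]$ with conditional probability bounded below. So the conditional density of $(A',B')$ is bounded, decays faster than any power, and is bounded below on bounded sets, all uniformly in $(\ell_k)$. These properties survive the change of input and output bases that normalizes $C$.

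For $\ell'\in\mathbf Z_{\ge0}^{H-r}$, put $\Gamma'=\operatorname{diag}(2^{-\ell'_j})$, and let $v_{\ell'}=v_f$ with $f=\sqrt t\,V_2\Gamma'V_1$. Note that $\lambda_r=r(M+N-r)/2$. We claim that
$$Z(tI)\asymp t^{-\lambda_r}\sum_{\ell'}2^{-\alpha\sum_j\ell'_j}\,v_{\ell'}.\tag{10}$$

Use the coordinates of Lemma 6 for $(A_1,A_2)=(\Gamma A',B')$, with $S=tI$. After the permutation made in part (a), write $\Gamma=\operatorname{diag}(\Gamma^0,\Gamma')$, and substitute $Q_1=\Gamma'\tilde Q_1$ and $V_1=\Gamma'\tilde V_1$. The Jacobian for $dA'\,dB'$ is then (5) multiplied by $(\det\Gamma^0)^{-M}$.

On $\Omega\cap\{\|(A',B')\|\le\varrho\}$ we have $\|\mathsf a_1^{-1}\|=\|R_1^{-1}\mathsf a_2\|\lesssim\varrho$. So the matrices
$$(\Gamma^0)^{-1}=A'_{11}\mathsf a_1^{-1},\qquad\tilde Q_1=A'_{21}\mathsf a_1^{-1},\qquad\tilde V_1=A'_{22}-\tilde Q_1\mathsf b_1$$
have norms $\lesssim\varrho^3$. The integration in Lemma 6(a) now bounds the volume of the part where $\sqrt t\|\Delta\|\le\varrho$ by a constant times a power of $\varrho$ times $t^{-\lambda_r}v_{\ell'}$. Sum over $\varrho$, over the permutations and over the scales. The complement of $\Omega$ contributes an exponentially small amount, whereas the right side of (10) is at least a negative power of $t$. This proves the upper bound.

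For the lower bound, keep only $\Gamma^0=I$. Use the region of Lemma 6(b), with the bounds on $Q_1,V_1$ imposed on $\tilde Q_1,\tilde V_1$. There $(A',B')$ is bounded and the Jacobian is $\asymp1$. This proves (10).

Next we move $\Gamma'$ to the input side. Let $G_1,G_2,G_3$ be independent standard Gaussian matrices of sizes $(H-r)\times(M-r)$, $(N-r)\times(H-r)$ and $(N-r)\times(M-r)$. Integrating out $G_2$ or $G_3$ gives
$$E\,e^{-t\|G_2\Gamma'G_1\|^2}=E\det(I+2tG_1^T\Gamma'^2G_1)^{-(N-r)/2}=E\,e^{-t\|G_3G_1^T\Gamma'\|^2}.\tag{11}$$
By Lemma 4, $v_{\ell'}\asymp v(\sqrt t\,\Gamma')$ for the widths $(h_0,h_1,h_2)=(H-r,M-r,N-r)$.

Let $\bar c_j$ and $\bar{\mathcal P}$ be the data for these widths. They do not depend on $H$, and $\bar{\mathcal P}$ consists of pairs $(j,j+1)$ with $j+1\le J$. Applying Lemmas 4 and 5 to both sides of (11), with $H=k$ and $\Gamma'=I$, shows that
$$2(\lambda_k-\lambda_r)=\sum_{j\le k-r}\bar c_j,\qquad m_k=1+\mathbf 1_{(k-r,\,k-r+1)\in\bar{\mathcal P}}.\tag{12}$$

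Put $s=\lceil\log_2\sqrt t\,\rceil$. The type $\nu$ of $\sqrt t\,\Gamma'$ has the parts $\max(0,s-\ell'_j)$. For $r\le k\le H$, let $g_k$ count the $u\in\{1,\dots,s\}$ with $\nu'_u=k-r$. Summing geometric series, the sum of $2^{-\alpha\sum_j\ell'_j}$ over all $\ell'$ giving this $\nu$ is $\asymp2^{-\alpha\sum_k(H-k)g_k}$. Hence (10), (12) and Lemma 5 give
$$Z(tI)\asymp\sum_{g_r+\dots+g_H=s}\ \prod_{k=r}^H2^{-\theta_kg_k}(1+g_k)^{m_k-1},\qquad\theta_k=2\lambda_k+\alpha(H-k).$$
Since $m_k\in\{1,2\}$, the sum is the coefficient of $x^s$ in $\prod_k(1-2^{-\theta_k}x)^{-m_k}$. The unique pole of least modulus is $x=2^{2\lambda}$, and its order is $m$. So
$$Z(tI)\asymp2^{-2\lambda s}s^{m-1}\asymp t^{-\lambda}(\log t)^{m-1}.$$
Q.E.D.

**Remark 1**

Condition (2) is sharp in general, apart from the value of $\kappa$. Take $L=2$, $M=3$, $H=N=1$, $C=(1,0,0)$, a standard Gaussian prior, and $X=\operatorname{diag}(s,\tau,\tau)$ with $s=\frac1{16}\log\tau$. For large $\tau$, (2) holds with $1/40$ in place of $\kappa$, and $\Phi(S)\ge\log\tau$.

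On the set $\{|B|\le\tau^{-1/2},\ \|A\|\le1\}$ we have $\|\Delta X^{1/2}\|^2\le4s+1$. Lemma 1 gives $F_n\le\frac34\log\tau+\frac12\|\xi\|^2+O(1)$, so the conclusion of the Main Theorem fails. Here it is cheaper for the machine to ignore the true signal than to fit it.

**Remark 2**

By (12), $\lambda_k$ is concave in $k$. So in Theorem 2,
$$\lambda=\min\{\lambda_r+\alpha(H-r)/2,\ \lambda_H\}.$$
For $H>r$ there is a single transition, at $\alpha_*=2(\lambda_H-\lambda_r)/(H-r)$. Above $\alpha_*$, the pair $(\lambda,m)$ is that of Aoyagi & Watanabe (2005). Below $\alpha_*$, each redundant unit costs $\frac\alpha2\log n$, and $m=1$. A similar threshold for Dirichlet priors in overfitted mixtures is due to Rousseau & Mengersen (2011).

## 5 Discussion and Conclusion

We have determined the stochastic complexity of linear networks as a function of the whole input Gram matrix. The redundant part of the network charges $c_j/2$ for the logarithm of the $j$-th eigenvalue $\tau_j$. These weights do not increase with $j$, and they vanish from the index $J$ on. Identically distributed inputs reveal only their sum.

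The order $m$ acquires a direct meaning. It exceeds one by the number of pairs in $\mathcal P$ whose eigenvalues $\tau^*_i,\tau^*_j$ grow at different rates. With a single rate, the only such gap is at the end of the truncated spectrum. Trends and unit roots create gaps inside it.

The constants in the Main Theorem depend on the widths, the true matrix and the prior, and we have not identified the bounded term. For the zero target with Gaussian prior and isotropic inputs, Tian (2026) gives the constant term of $-\log Z$ in many cases. We have also not derived an expansion of the one-step generalization error, since a bounded remainder cannot be differenced. Theorem 2 concerns one hidden layer, and shrinkage in several hidden layers at once is left open.
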